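\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[comma,sort,compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}

\newcommand{\bbr}{\mathbb R}
\newcommand{\bbz}{\mathbb Z}
\newcommand{\bbc}{\mathbb C}
\newcommand{\one}{{\bf 1}}
\newcommand{\vep}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\im}{Im}
\numberwithin{equation}{section}

\begin{document}

\title[Unequal row and column correlations]{Limiting spectral distribution for Wigner matrices with separable but unequal row and column correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the symmetric matrix whose upper triangle is taken from a stationary Gaussian field with covariance $R_1(k)R_2(l)$. When $R_1=R_2$ has a spectral density, the limiting spectral distribution is known to be a free multiplicative convolution. We determine the limit for arbitrary $R_1$ and $R_2$, with no decay assumption. Unless it is the point mass at zero, its logarithmic potential on the imaginary axis is the Legendre transform of the area below a level curve of a Szeg\H o integral. When the rows of the field are independent, the squared eigenvalues follow the free multiplicative convolution of the Marchenko--Pastur law with a measure obtained from a Schwarz--Christoffel map. In that case the support is an interval, and the limit has a bounded density if and only if the rows are non-deterministic. If the independent rows have a bounded spectral density, the largest eigenvalue converges to an explicit constant.
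\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

By the theorem of \citet{wig58}, the empirical spectral distribution (ESD) of a large symmetric matrix with i.i.d.\ standardized entries in its upper triangle is close, after scaling, to the semicircle law $\mu_s$. If the entries come from a stationary field, the limiting spectral distribution (LSD) depends on the covariance. This dependence has been studied by \citet{KP}, \citet{BK}, \citet{AZ}, \citet{CHS,CHS2}, \citet{BMP} and \citet{PP}, among others.

The model of \citet{CHS} is the following. Given a centered stationary Gaussian field $(Z_{i,j}:i,j\in\bbz)$, let
\begin{equation}\label{eq:model}
A_n:=((Z_{i\wedge j,i\vee j}))_{1\le i,j\le n}\,,\qquad \mu_n:=\text{ESD of }A_n/\sqrt n\,.
\end{equation}
Their first assumption is that the covariance is unchanged when rows and columns are interchanged. They show in particular that if the covariance is $R(k)R(l)$ and $R$ has spectral density $r$, then the LSD is $\mu_r\boxtimes\mu_s$. Here $\mu_r$ is the law of $r$ at a uniformly chosen frequency. The same symmetry is assumed in Theorem 3 of \citet{BMP}, while \citet{CHS2} enforce it by using the entries $Z_{i,j}+Z_{j,i}$.

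The matrix \eqref{eq:model} makes sense without this assumption. We ask what takes the place of $\mu_r\boxtimes\mu_s$ when the correlation along rows differs from that along columns.

\subsection*{Motivation}

Some of the simplest stationary fields are of this kind.

\noindent{\bf Example 1.} The covariance is $\rho_1^{|k|}\rho_2^{|l|}$, where $\rho_1\ne\rho_2$ lie in $(-1,1)$.

\noindent{\bf Example 2.} The rows are independent AR($1$) processes with covariance $\rho^{|l|}$, where $0<|\rho|<1$.

\noindent{\bf Example 3.} $Z_{i,j}=(G_{i,j}+G_{i,j+1})/\sqrt2$, where the $G_{i,j}$ are i.i.d.\ standard Gaussian.

\noindent{\bf Example 4.} The rows are independent and band limited, with covariance $\sin(\pi ql)/(\pi ql)$ for some $0<q<1$.

The $i$-th row of $A_n$ runs down a column of the field for $i$ steps and then along a row. Its correlation structure therefore changes with $i/n$. A self-consistent equation with such a position variable can be obtained by standard methods; see \citet{AZ} and, for general correlated matrices, \citet{AEK}. Our aim is to solve that equation.

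The only earlier results we know that are specific to this setting concern correlation along rows alone. \citet{LS} filled the upper triangle row by row with a Markov chain, and showed that the fourth moment does not tend to that of $\mu_s$. For independent Gaussian rows, \citet{HK} give the limiting fourth moment and simulate the largest eigenvalue. They also propose a scalar equation for the LSD, which needs to be corrected; see Remark \ref{rem:HK}.

We shall see that in Example 2 the edge of the spectrum is given by a cubic equation, and that Example 3 leads to the spectral measure of the $4$-regular tree. Example 4 with $q=1/2$ gives the law found by \citet{DH} for triangular matrices with independent entries. Turning a triangular variance profile into a differential equation is a known device in that subject; see, for instance, \citet{NG}. Here the differential equation turns out to be Hamiltonian, with a Szeg\H o integral as its energy.

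\subsection*{Outline of the results}

The results are stated in Section \ref{sec:main}. Theorem \ref{t:area} gives the LSD for every separable covariance in terms of an area. It is proved in Section \ref{sec:area}, after some routine preparation in Section \ref{sec:mom}. For independent rows, Theorem \ref{t:rows} turns this into a free multiplicative convolution, and Theorem \ref{t:shape} describes the support and the density. Both are proved in Section \ref{sec:st}. Section \ref{sec:edge} treats the largest eigenvalue for independent rows. The examples are worked out in Section \ref{sec:ex}. Section \ref{sec:ext} carries the description of the LSD over to some non-Gaussian fields and to matrices filled row by row.

\section{The main results}\label{sec:main}

Let $A_n$ and $\mu_n$ be as in \eqref{eq:model}. We make two assumptions.

\noindent{\bf Assumption 1:} The covariance is separable, that is,
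\[
E[Z_{i,j}Z_{i+k,j+l}]=R_1(k)R_2(l)\,,\qquad R_\ell(k)=\int_{[0,1)} e^{2\pi\ii kx}F_\ell(dx)\,,
\]
where $F_1,F_2$ are finite symmetric measures on the circle $[0,1)$.

Let $r_\ell$ be the density of the absolutely continuous part of $F_\ell$.

\noindent{\bf Assumption 2:} Neither $r_1$ nor $r_2$ vanishes almost everywhere.

If Assumption 2 fails, then the LSD is $\delta_0$ by Lemma \ref{l:approx}. For $\alpha,\beta,t\ge0$, define
\begin{align*}
\Lambda(\alpha,\beta)&:=\int_0^1\log\bigl(1+\alpha r_1(x)+\beta r_2(x)\bigr)dx\,,\\
\cA(t)&:=\text{area of }\{(\alpha,\beta)\in[0,\infty)^2:\Lambda(\alpha,\beta)\le t\}\,.
\end{align*}

\begin{theorem}\label{t:area}
Under Assumptions 1 and 2, $\mu_n$ converges weakly in probability to a symmetric probability measure $\mu$ with finite variance. The function $\cA$ is finite and convex, and
\begin{equation}\label{eq:area}
J(\vep):=\frac12\int\log(1+\vep\lambda^2)\,\mu(d\lambda)=\max_{t\ge0}\Bigl\{t-\frac{\cA(t)}\vep\Bigr\}\,,\quad\vep>0\,.
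\end{equation}
\end{theorem}

Write $\mu^2$ for the image of $\mu$ under $\lambda\mapsto\lambda^2$. The derivative of $J$ gives the Stieltjes transform of $\mu^2$ on the negative axis, so \eqref{eq:area} determines $\mu$.

The remaining results concern \emph{independent rows}, meaning that $R_1(k)=\one(k=0)$. We then write $r:=r_2$, and let $\mu_r$ be the law of $r(U)$ for $U$ uniform on $[0,1)$. Let $M\in(0,\infty]$ be the essential supremum of $r$. For $\zeta\in\bbc\setminus[0,\infty)$, using the principal logarithm, set
\begin{equation}\label{eq:g}
N(\zeta):=\exp\Bigl(-2\int_0^1\log(r(x)-\zeta)\,dx\Bigr)\,,\qquad g(\zeta):=\int_{-\infty}^\zeta N(\zeta')\,d\zeta'\,.
\end{equation}

\begin{prop}\label{p:tau}
(a) There is a unique probability measure $\tau_r$ on $[0,\infty)$ such that
\begin{equation}\label{eq:h}
h(\zeta):=\frac{g'(\zeta)}{g(\zeta)}=\int\frac{\tau_r(dy)}{y-\zeta}\,,\quad\zeta\in\bbc\setminus[0,\infty)\,.
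\end{equation}
Whenever $\tau_r(\{\xi\})=0$,
\begin{equation}\label{eq:angle}
\tau_r((-\infty,\xi])=\frac1\pi\lim_{\eta\downarrow0}\arg g(\xi+\ii\eta)\,.
\end{equation}
(b) The support of $\tau_r$ is the convex hull of the support of $\mu_r$.\\
(c) $\tau_r(\{0\})=(2\mu_r(\{0\})-1)_+$.
\end{prop}

If $r$ takes finitely many values, $g$ is the Schwarz--Christoffel map of the upper half plane onto a convex, possibly unbounded, polygon with exterior angles $2\pi\mu_r(\{y\})$. By \eqref{eq:angle}, the $\tau_r$-measure of an interval is $1/\pi$ times the angle under which its image is seen from the boundary point $g(\infty)=0$.

\begin{theorem}\label{t:rows}
For independent rows, under Assumption 2,
\[
\mu^2=\mu_s^2\boxtimes\tau_r\,,
\]
where $\mu_s^2$ is the Marchenko--Pastur law with ratio one. In particular, $\mathcal G(z):=\int(z-\lambda)^{-1}\mu(d\lambda)$ satisfies
\begin{equation}\label{eq:scalar}
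\mathcal G(z)=\int\frac{\tau_r(dy)}{z-y\,\mathcal G(z)}\,,\quad z\in\bbc\setminus\bbr\,.
\end{equation}
Conversely, $\mu$ determines $\mu_r$.
\end{theorem}

Put $\lambda_+:=\infty$ if $M=\infty$. Otherwise define $\lambda_+>0$ by
\begin{equation}\label{eq:edge}
\lambda_+^2:=\inf_{0<u<1/M}\frac{\Phi(u)^2}{\int_0^u\Phi(u')^2du'}\,,\quad
\Phi(u):=\exp\Bigl(-\int_0^1\log(1-ur(x))\,dx\Bigr)\,.
\end{equation}
For $p\ge0$, let $\sigma_p^2:=\exp\int_0^1\log(r(x)+p)\,dx$. By the Kolmogorov--Szeg\H o formula, this is the one step prediction error of a row to which independent white noise of variance $p$ has been added. The rows are called non-deterministic if $\sigma_0>0$.

\begin{theorem}\label{t:shape}
For independent rows, under Assumption 2, the following hold.\\
(a) The support of $\mu$ is $[-\lambda_+,\lambda_+]\cap\bbr$.\\
(b) $\mu(\{0\})=(2\mu_r(\{0\})-1)_+$, and $\mu$ has a continuous density on $\bbr\setminus\{0\}$.\\
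(c) $\mu$ is absolutely continuous with a bounded density if and only if $\sigma_0>0$. The supremum of the density is then
\[
\frac1{\pi\sigma_0^2}\Bigl(\int_0^\infty\sigma_p^{-4}\,dp\Bigr)^{-1/2}\,.
\]
\end{theorem}

\begin{theorem}\label{t:edge}
Suppose that the rows are independent and that Assumption 2 holds. If $F_2$ is absolutely continuous with a bounded density, then the largest eigenvalue and the operator norm of $A_n/\sqrt n$ converge in probability to $\lambda_+$. For any other $F_2$, the norm tends to infinity in probability.
\end{theorem}

\begin{remark}\label{rem:HK}
Proposition 5 of \citet{HK} states \eqref{eq:scalar} with $\mu_r$ in place of $\tau_r$. When $\int r=1$, that equation gives the fourth moment $1+\int r^2$. The true value, stated in the same paper and confirmed by \eqref{eq:fourth}, is $\frac43+\frac23\int r^2$. For bounded $r$ the two agree only if $r=1$ almost everywhere.
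\end{remark}

Here is the idea of the proofs. The method of moments leads to an equation for a function $v(s,x)$ of a position $s$ and a frequency $x$. Its solution has the form $1/v=1+\alpha(s)r_1(x)+\beta(s)r_2(x)$, where $(\alpha,\beta)$ moves from one coordinate axis to the other under a Hamiltonian flow that conserves $\Lambda$. For a planar Hamiltonian system, the travel time is the derivative of the enclosed area with respect to the energy. This gives Theorem \ref{t:area}. For independent rows the area can be expressed through $g$, and the positivity of $\tau_r$ comes from the convexity of the image of $g$.

\section{Some moment calculations}\label{sec:mom}

This section adapts the standard argument, as in \citet{AZ} and \citet{CHS}, so as to keep track of positions. We use two inequalities for $n\times n$ symmetric matrices $C$ and $C'$; see Appendix A of \citet{BS}. The squared Wasserstein distance $W_2^2$ between their ESDs is at most $n^{-1}\|C-C'\|_{HS}^2$ (Hoffman--Wielandt). The Kolmogorov distance between their ESDs is at most $n^{-1}\operatorname{rank}(C-C')$.

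Define a symmetric kernel on $[0,1]^2$ by
\[
K((s,x),(s',x')):=r_1(x)r_2(x')\one(s<s')+r_2(x)r_1(x')\one(s>s')\,,
\]
and use the same letter for the integral operator. When $K$ is bounded, set
\begin{equation}\label{eq:H}
H_0:=1\,,\qquad H_m:=\sum_{k=0}^{m-1}H_{m-1-k}\,KH_k\,,\quad m\ge1\,.
\end{equation}
Comparison with the Catalan recursion gives $0\le H_m\le(4\|K\|_\infty)^m$.

\begin{lemma}\label{l:finite}
If $R_1$ and $R_2$ have finite support, then $\mu_n$ converges weakly in probability to the symmetric, compactly supported measure $\mu$ with
\begin{equation}\label{eq:moments}
\int\lambda^{2m}\mu(d\lambda)=\int_{[0,1]^2}H_m\,,\quad m\ge0\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $R_1$ and $R_2$ vanish outside $[-L,L]$. The odd moments of $E\mu_n$ are zero. By Wick's formula, its $2m$-th moment is
\[
n^{-(m+1)}\sum_\pi\sum_{i_1,\dots,i_{2m}=1}^n\prod_{(u,v)\in\pi}E\bigl[A_n(i_{u-1},i_u)A_n(i_{v-1},i_v)\bigr]\,,
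\]
where $i_0:=i_{2m}$ and $\pi$ runs over the pairings of $\{1,\dots,2m\}$. Each factor is bounded, and vanishes unless
\[
|i_{u-1}-i_v|\vee|i_u-i_{v-1}|\le L\quad\text{or}\quad|i_{u-1}-i_{v-1}|\vee|i_u-i_v|\le L\,.
\]
Choose one alternative for each pair, and glue the sides of a $2m$-gon accordingly. The sides form a connected graph with $m$ edges. If it has $V$ vertices, then $O(n^V)$ tuples satisfy the chosen alternatives. So only trees contribute to the limit. A tree arises exactly when $\pi$ is non-crossing and the first alternative is always chosen, and each rooted plane tree with $m$ edges arises once.

Fix such a tree. The indices at the corners around a vertex $p$ are specified by one of them, $j_p$, and by the increments $k_{p,e}\in[-L,L]$ across the edges $e$ at $p$. These increments satisfy $\sum_ek_{p,e}=0$. Discarding $O(n^m)$ tuples, we may assume that the $j_p$ are more than $4mL$ away from each other and from $1$ and $n$. An edge $e=\{p,q\}$ with $j_p<j_q$ then contributes $R_1(k_{p,e})R_2(k_{q,e})$. Write
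\[
\one\Bigl(\sum_ek_{p,e}=0\Bigr)=\int_0^1\exp\Bigl(2\pi\ii x_p\sum_ek_{p,e}\Bigr)dx_p\,.
\]
Summing over the increments turns the contribution of $e$ into $r_1(x_p)r_2(x_q)$. The sum over the $j_p$ is a Riemann sum in $s_p=j_p/n$. The tree thus contributes, in the limit, the integral of $\prod_{\{p,q\}}K((s_p,x_p),(s_q,x_q))$ over all variables. Splitting off the first subtree of the root shows that the sum over trees is $\int H_m$. By the bound on $H_m$, we get $E\mu_n\to\mu$.

Finally, let $\phi$ be $1$-Lipschitz. By the Hoffman--Wielandt inequality, $\int\phi\,d\mu_n$ is a $(\sqrt2/n)$-Lipschitz function of $(Z_{i,j})_{i\le j\le n}$. The covariance matrix of this vector has norm at most $\|r_1\|_\infty\|r_2\|_\infty$. By the Gaussian Poincar\'e inequality, $\int\phi\,d\mu_n$ has variance $O(n^{-2})$.
\end{proof}

\begin{lemma}\label{l:approx}
Under Assumption 1, $\mu_n$ converges weakly in probability to a symmetric measure $\mu$ with finite variance, which depends only on $(r_1,r_2)$. If $\tilde\mu$ corresponds to $(\tilde r_1,\tilde r_2)$, then
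\begin{equation}\label{eq:W2}
W_2(\mu,\tilde\mu)\le\delta:=\bigl\|\sqrt{r_1\otimes r_2}-\sqrt{\tilde r_1\otimes\tilde r_2}\bigr\|_{L^2([0,1]^2)}\,.
\end{equation}
If $r_1$ and $r_2$ are bounded, then \eqref{eq:moments} holds.
\end{lemma}

\begin{proof}
Suppose first that $F_1$ and $F_2$ are absolutely continuous. We may take $Z_{i,j}=\sum_{k,l}c_k^{(1)}c_l^{(2)}G_{i-k,j-l}$, where the $G_{i,j}$ are i.i.d.\ standard Gaussian and $c^{(\ell)}$ is the sequence of Fourier coefficients of $\sqrt{r_\ell}$. Using the same $G$ for both fields gives $EW_2^2(\mu_n,\tilde\mu_n)\le\delta^2$. Since $W_2$ is lower semicontinuous, \eqref{eq:W2} holds whenever both limits exist.

Now let $\sqrt{\tilde r_\ell}$ run through the Fej\'er means of $\sqrt{r_\ell}$. The limits supplied by Lemma \ref{l:finite} form a $W_2$-Cauchy sequence. By the coupling, $\mu_n$ converges weakly in probability to its limit. Fej\'er means do not increase the supremum norm. Hence for bounded $r_\ell$ the supports and the kernels stay uniformly bounded, and \eqref{eq:moments} passes to the limit.

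In general, let $F_\ell^s$ be the singular part of $F_\ell$. In law, $Z$ is the sum of three independent fields with spectral measures $r_1dx\otimes r_2dx$, $F_1\otimes F_2^s$ and $F_1^s\otimes r_2dx$. We show that the second does not affect the LSD. The third is treated in the same way after transposition.

Let $Y$ be the $n\times n$ array of the second field, and let $T$ be the $n\times n$ Toeplitz matrix of $F_2^s$. Szeg\H o's theorem \citep[Chapter 2]{Simon} says that $n^{-1}\log\det$ of the Toeplitz matrix of a finite positive measure converges to the integral of the logarithm of its absolutely continuous density. Hence $\log\det(I+T)=o(n)$. So for fixed $\vep>0$, the spectral projection $P$ of $T$ for $(\vep,\infty)$ has rank $o(n)$. Moreover,
\[
E\|Y(I-P)\|_{HS}^2\le\vep R_1(0)n^2\,.
\]
Cut $\{1,\dots,n\}$ into $k$ nearly equal intervals, and let $\Delta$ be the operation that keeps only the blocks strictly above the diagonal. Then $\Delta(YP)$ has rank at most $k\operatorname{rank}P$, and $\Delta$ does not increase the Hilbert--Schmidt norm. The diagonal blocks contain $O(n^2/k)$ entries. Thus the symmetric matrix built from $Y$ is the sum of a symmetric matrix of rank $o(n)$ and one with expected squared Hilbert--Schmidt norm $O((\vep+1/k)n^2)$. Apply the two inequalities above, and let $n\to\infty$, then $k\to\infty$ and $\vep\to0$.
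\end{proof}

\begin{lemma}\label{l:qve}
Let $r_1,r_2$ be bounded and $0<\vep\le1/(16\|K\|_\infty)$. The equation
\begin{equation}\label{eq:qve}
v\,(1+\vep Kv)=1
\end{equation}
has a unique non-negative solution, and $\int(1-v)=2\vep J'(\vep)$.
\end{lemma}

\begin{proof}
The series $v=\sum_m(-\vep)^mH_m$ converges uniformly, is at least $2/3$, and solves \eqref{eq:qve} by \eqref{eq:H}. By \eqref{eq:moments},
\[
\int v=\int\frac{\mu(d\lambda)}{1+\vep\lambda^2}=1-2\vep J'(\vep)\,.
\]
Two non-negative solutions $v,\tilde v$ are bounded by $1$ and satisfy $\|v-\tilde v\|_\infty\le\vep\|K\|_\infty\|v-\tilde v\|_\infty$, so they coincide.
\end{proof}

\section{Proof of the area formula}\label{sec:area}

We use the coordinates $(\alpha,\beta)=(c(1-u),cu)$, with $c\ge0$ and $0\le u\le1$, in which the area element is $c\,dc\,du$. By Assumption 2, for fixed $u$ the function $\Lambda$ increases strictly from $0$ to $\infty$ with $c$. The level curve $\{\Lambda=t\}$ is therefore a graph $c=c(t,u)$.

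Suppose for now that $r_1$ and $r_2$ are bounded. Then $\Lambda$ is real analytic near the closed quadrant, and its derivative in $c$ is positive. By the implicit function theorem, $c(t,u)$ is real analytic near $[0,\infty)\times[0,1]$. Put $D:=\alpha\Lambda_\alpha+\beta\Lambda_\beta$, where subscripts denote partial derivatives. For $t>0$ we have $\partial_tc=c/D$, and so
\begin{equation}\label{eq:polar}
\cA(t)=\frac12\int_0^1c^2\,du\,,\qquad\cA'(t)=\int_0^1\frac{c^2}D\,du>0\,.
\end{equation}
The function $\cA$ is real analytic on $[0,\infty)$, with $\cA(0)=\cA'(0)=0$.

\begin{lemma}\label{l:flow}
Let $r_1,r_2$ be bounded, $t>0$ and $\vep:=\cA'(t)$. Then \eqref{eq:qve} has a positive solution $v$ with $\int(1-v)=2\cA(t)/\vep$.
\end{lemma}

\begin{proof}
Consider the system
\[
\alpha'(s)=-\vep\Lambda_\beta\,,\qquad\beta'(s)=\vep\Lambda_\alpha\,,\qquad(\alpha(0),\beta(0))=(c(t,0),0)\,.
\]
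It conserves $\Lambda$, so the solution follows the curve $\{\Lambda=t\}$. Along it, $u=\beta/(\alpha+\beta)$ satisfies $u'=\vep D/c^2$. By \eqref{eq:polar}, $u$ reaches $1$ at time $\cA'(t)/\vep=1$. Thus $\beta(0)=\alpha(1)=0$. Define
\[
v(s,x):=\frac1{1+\alpha(s)r_1(x)+\beta(s)r_2(x)}\,.
\]
Then $\int r_1v\,dx=\Lambda_\alpha$ and $\int r_2v\,dx=\Lambda_\beta$ along the solution. Therefore
\[
\vep Kv(s,x)=r_1(x)\int_s^1\vep\Lambda_\beta\,ds'+r_2(x)\int_0^s\vep\Lambda_\alpha\,ds'=\alpha(s)r_1(x)+\beta(s)r_2(x)\,,
\]
which is \eqref{eq:qve}. Since $1-v=(\alpha r_1+\beta r_2)v$,
\[
\int(1-v)=\int_0^1D\,ds=\frac1\vep\int_0^1c^2\,du=\frac{2\cA(t)}\vep\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:area}]
The convergence is part of Lemma \ref{l:approx}. Let $r_1,r_2$ be bounded. Lemmas \ref{l:qve} and \ref{l:flow} show that for small $t>0$,
\begin{equation}\label{eq:key}
\cA(t)=\vep^2J'(\vep)\quad\text{at }\vep=\cA'(t)\,.
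\end{equation}
Both sides are real analytic in $t\in(0,\infty)$, so \eqref{eq:key} holds for all $t>0$.

The function
\[
\vep^2J'(\vep)=\frac\vep2\int\frac{\vep\lambda^2}{1+\vep\lambda^2}\,\mu(d\lambda)
\]
is finite and increasing in $\vep$, while $\cA$ increases strictly to infinity. By \eqref{eq:key}, $\cA'$ increases strictly from $0$ to $\infty$. In particular $\cA$ is convex. By \eqref{eq:key} again, the functions $J(\cA'(t))$ and $t-\cA(t)/\cA'(t)$ have the same derivative, namely $\cA\cA''/(\cA')^2$. Both tend to $0$ as $t\downarrow0$, so they are equal. The concave function $t\mapsto t-\cA(t)/\vep$ is maximal where $\cA'(t)=\vep$, and \eqref{eq:area} follows.

For general $r_1,r_2$, let $\cA_k$ and $J_k$ correspond to $(r_1\wedge k,r_2\wedge k)$. The sublevel sets are compact and decrease to $\{\Lambda\le t\}$. Hence $\cA_k\downarrow\cA$, and $\cA$ is finite, convex and continuous on $[0,\infty)$. Interchanging two suprema gives $J_k(\vep)\uparrow\sup_t\{t-\cA(t)/\vep\}$. On the other hand, $J_k(\vep)\to J(\vep)$ by \eqref{eq:W2}, because $\log(1+\vep\lambda^2)$ is Lipschitz in $\lambda$. The supremum is attained, since Jensen's inequality gives $\cA(t)\ge(e^t-1)^2/(2\|r_1\|_1\|r_2\|_1)$.
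\end{proof}

\section{The Stieltjes transform for independent rows}\label{sec:st}

Part (a) of Proposition \ref{p:tau} is a boundary version of the classical fact that convex conformal maps are starlike. It can also be read as a comparison between the Markov--Krein correspondences with parameters $2$ and $1$; for these, see \citet{CR} and \citet{Kerov}. We give a direct proof.

\begin{proof}[Proof of Proposition \ref{p:tau}]
(a) By Jensen's inequality, $|N(\zeta)|\le\int_0^1|r(x)-\zeta|^{-2}dx$. Thus for $\eta>0$,
\[
\int_\bbr|N(\xi+\ii\eta)|\,d\xi\le\frac\pi\eta\,,
\]
and $N(\xi+\ii\eta)\to0$ as $|\xi|\to\infty$, uniformly for $\eta$ bounded away from $0$. By Cauchy's theorem, $\int_\bbr N(\xi+\ii\eta)\,d\xi$ does not depend on $\eta>0$, and so it is zero. Since also $|N(\xi+\ii\eta)|\le\xi^{-2}$ for $\xi<0$ and all $\eta$, we obtain
\begin{equation}\label{eq:two}
g(\xi+\ii\eta)=\int_{-\infty}^\xi N(\xi'+\ii\eta)\,d\xi'=-\int_\xi^\infty N(\xi'+\ii\eta)\,d\xi'\,.
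\end{equation}
The argument of $N(\xi+\ii\eta)$ is $\theta_\eta(\xi):=-2\int_0^1\arg(r(x)-\xi-\ii\eta)\,dx$, which increases strictly from $0$ to $2\pi$ with $\xi$. From \eqref{eq:two},
\begin{equation}\label{eq:sine}
\begin{aligned}
-\im\bigl(e^{-\ii\theta_\eta(\xi)}g(\xi+\ii\eta)\bigr)
&=\int_{-\infty}^\xi|N(\xi'+\ii\eta)|\sin\bigl(\theta_\eta(\xi)-\theta_\eta(\xi')\bigr)d\xi'\\
&=\int_\xi^\infty|N(\xi'+\ii\eta)|\sin\bigl(\theta_\eta(\xi')-\theta_\eta(\xi)\bigr)d\xi'\,.
\end{aligned}
\end{equation}
The first integrand is positive if $\theta_\eta(\xi)\le\pi$, and the second is positive if $\theta_\eta(\xi)\ge\pi$. Hence $\im(g/N)<0$ in the upper half plane, so that $g\ne0$ and $\im h>0$ there.

On the negative axis, $g$ and $h$ are positive. By reflection, $h$ is analytic on $\bbc\setminus[0,\infty)$. A function that is analytic there, non-negative on the negative axis and preserves the upper half plane has the form $C+\int(y-\zeta)^{-1}\tau(dy)$, with a unique $C\ge0$ and a unique positive measure $\tau$ on $[0,\infty)$ \citep[Chapter 7]{SSV}. As $p\to\infty$ we have $p^2N(-p)\to1$, and hence $ph(-p)\to1$. So $C=0$ and $\tau$ has mass one. This proves \eqref{eq:h}.

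Take the branch of $\arg g$ that vanishes on the negative axis. Then $\arg g(\xi+\ii\eta)=\int_{-\infty}^\xi\im h(\xi'+\ii\eta)\,d\xi'$, and Stieltjes inversion gives \eqref{eq:angle}.

(b) The logarithmic derivative of $N=gh$ gives
\begin{equation}\label{eq:riccati}
2\int\frac{\mu_r(dy)}{y-\zeta}=h(\zeta)+\frac{h'(\zeta)}{h(\zeta)}\,.
\end{equation}
Let $I$ be an open interval disjoint from $\supp\tau_r$. On $I$ the function $h$ is real and analytic, with $h'>0$. By \eqref{eq:riccati}, a zero of $h$ in $I$ would be an atom of $\mu_r$ of mass $-1/2$. So $h$ has no zero in $I$, the right side of \eqref{eq:riccati} is real and analytic there, and $\mu_r(I)=0$. Thus $\supp\mu_r\subset\supp\tau_r$.

Fix $\xi\in I$ and let $\eta\downarrow0$. Outside the atoms of $\mu_r$, the functions $\theta_\eta$ converge to $\theta_0:=2\pi\mu_r((-\infty,\cdot\,])$. At $\xi$, the function $N$ has a finite non-zero limit and $h$ has a real non-zero limit. So the left side of \eqref{eq:sine}, which equals $-|N|\im(1/h)$, tends to $0$.

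Note that $|N(\xi'+\ii\eta)|$ increases as $\eta$ decreases. If $\theta_0(\xi)<\pi$, then Fatou's lemma applied to the first integral gives $\sin(\theta_0(\xi)-\theta_0(\xi'))=0$ for almost all $\xi'<\xi$. Letting $\xi'\to-\infty$ gives $\theta_0(\xi)=0$. If $\theta_0(\xi)>\pi$, the second integral gives $\theta_0(\xi)=2\pi$ in the same way. In all cases $\theta_0(\xi)\in\{0,\pi,2\pi\}$, so $g=N/h$ has a real non-zero limit at $\xi$. By \eqref{eq:angle}, $\tau_r((-\infty,\xi])\in\{0,1\}$. Hence $\supp\tau_r$ is an interval.

Finally, by \eqref{eq:two}, the boundary value of $g$ is positive to the left of $\supp\mu_r$ and negative to its right. By \eqref{eq:angle}, $\tau_r$ has no mass outside the convex hull of $\supp\mu_r$.

(c) For $p>0$,
\[
\frac1{ph(-p)}=\int_1^\infty\exp\Bigl(-2\int_0^1\log\frac{r(x)+pu}{r(x)+p}\,dx\Bigr)du\,.
\]
As $p\downarrow0$, the left side tends to $1/\tau_r(\{0\})$, and the integrand increases to $u^{-2\mu_r(\{0\})}$.
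\end{proof}

Put $\kappa(\zeta):=-\zeta^2h(\zeta)$, with $h$ extended to $\bbc\setminus\supp\tau_r$ by \eqref{eq:h}. For $\xi>M$, the boundary values of $N$ and $g$ are $\xi^{-2}\Phi(1/\xi)^2$ and $-\int_\xi^\infty N$. Therefore
\begin{equation}\label{eq:kappa}
\kappa(1/u)=\frac{\Phi(u)^2}{\int_0^u\Phi(u')^2du'}\,,\quad0<u<1/M\,.
\end{equation}
Let $w(\zeta):=\int(y-\zeta)^{-1}(\mu_s^2\boxtimes\tau_r)(dy)$. This function satisfies the Marchenko--Pastur equation, which for ratio one reads
\begin{equation}\label{eq:MP}
\zeta=-\frac1w\int\frac{\tau_r(dy)}{1+yw}=\kappa(-1/w)\,,\quad\zeta\in\bbc\setminus[0,\infty)\,.
\end{equation}
We shall use two results of \citet{SC} on this equation.
\begin{itemize}
\item[(S1)] $w$ extends continuously from the upper half plane to $\bbr\setminus\{0\}$.
\item[(S2)] A point of $(0,\infty)$ lies outside the support of $\mu_s^2\boxtimes\tau_r$ if and only if it equals $\kappa(\xi)$ for some real $\xi\notin\supp\tau_r\cup\{0\}$ with $\kappa'(\xi)>0$.
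\end{itemize}

\begin{proof}[Proof of Theorem \ref{t:rows}]
Here $r_1=1$. Use the coordinates $p=(1+\alpha)/\beta$ and $\beta$. The area element is $\beta\,d\beta\,dp$, and $\Lambda=\log\beta-\frac12\log N(-p)$. The sublevel set becomes $\{p^{-2}\le\beta^2\le e^{2t}N(-p)\}$, so
\[
\cA(t)=\frac12\int_0^\infty\bigl(e^{2t}N(-p)-p^{-2}\bigr)_+\,dp\,.
\]
The function $p^2N(-p)=\exp(-2\int\log(1+r/p))$ increases strictly from $0$ to $1$. Given $p>0$, define $t>0$ by $e^{-2t}=p^2N(-p)$. Then
\[
2\cA(t)=e^{2t}g(-p)-\frac1p\,,\qquad\vep:=\cA'(t)=e^{2t}g(-p)=\frac1{p^2h(-p)}\,.
\]
By Theorem \ref{t:area}, $J(\vep')\ge t-\cA(t)/\vep'$ for all $\vep'>0$. Since $\cA$ is convex, equality holds at $\vep'=\vep$. Hence $\vep^2J'(\vep)=\cA(t)$, and
\begin{equation}\label{eq:param}
\int\frac{\mu(d\lambda)}{\lambda^2+p^2h(-p)}=\vep-2\vep^2J'(\vep)=\frac1p\,,\quad p>0\,.
\end{equation}
So the Stieltjes transform of $\mu^2$ at $\kappa(-p)$ equals $1/p$. The function $\kappa(-p)=-\int p^2(y+p)^{-1}\tau_r(dy)$ decreases strictly from $0$ to $-\infty$. As $w>0$ on the negative axis, \eqref{eq:MP} gives $w(\kappa(-p))=1/p$ too. This proves that $\mu^2=\mu_s^2\boxtimes\tau_r$.

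Substituting $\mathcal G(z)=-zw(z^2)$ in \eqref{eq:MP} gives \eqref{eq:scalar}. Lastly, $\mu$ determines $h$ by \eqref{eq:param}, and $h$ determines $\mu_r$ by \eqref{eq:riccati}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:shape}]
(a) By Proposition \ref{p:tau}(b), $\supp\tau_r$ is an interval with right end point $M$. To its left, $\kappa\le0$. For $\xi>M$,
\[
\kappa(\xi)=\xi+\int y\,\tau_r(dy)+\int\frac{y^2}{\xi-y}\,\tau_r(dy)
\]
is strictly convex and tends to infinity. By \eqref{eq:kappa}, the values it takes where $\kappa'>0$ form the interval $(\lambda_+^2,\infty)$. Now (S2) gives the claim, also when $M=\infty$.

(b) Multiply \eqref{eq:param} by $p^2h(-p)$ and let $p\downarrow0$. This gives $\mu(\{0\})=\tau_r(\{0\})$, and Proposition \ref{p:tau}(c) applies. By (S1), $\mu$ has the continuous density $\pi^{-1}|\lambda|\im w(\lambda^2)$ away from $0$.

(c) Let $h_0:=h(0-)=\int y^{-1}\tau_r(dy)\in(0,\infty]$. With $\eta:=p\sqrt{h(-p)}$, equation \eqref{eq:param} becomes
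\[
\int\frac\eta{\lambda^2+\eta^2}\,\mu(d\lambda)=\sqrt{h(-p)}\,.
\]
So if $\mu$ has a density, its supremum is at least $\sqrt{h_0}/\pi$. Conversely, suppose that $h_0<\infty$. Then $\mu(\{0\})=\tau_r(\{0\})=0$. For $\im\zeta>0$, \eqref{eq:MP} gives
\[
\im w\cdot\im(\zeta w)=\int\frac{y(\im w)^2}{|1+yw|^2}\,\tau_r(dy)\le h_0\,.
\]
Letting $\zeta\to\lambda^2$ shows that the density is at most $\sqrt{h_0}/\pi$.

It remains to compute $h_0$. We have $N(-p)=\sigma_p^{-4}$. If $\sigma_0>0$, then $h_0=\sigma_0^{-4}/\int_0^\infty\sigma_p^{-4}dp<\infty$. If $h_0<\infty$, then $h=(\log g)'$ is bounded on $(-1,0)$. So are $g$ and $N=gh$, and hence $\sigma_0>0$.
\end{proof}

\section{The largest eigenvalue}\label{sec:edge}

The upper bound rests on Theorem 1.2 of \citet{BBH}, combined with the formula of \citet{Lehner} quoted in their Lemma 2.4. Together they say the following. If $W$ is an $n\times n$ symmetric matrix with centered jointly Gaussian entries, then for every deterministic positive definite $B$,
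\begin{equation}\label{eq:BBH}
E\|W\|\le\lambda_{\max}\bigl(B^{-1}+E[WBW]\bigr)+C\|\Cov W\|^{1/4}\|EW^2\|^{1/4}(\log n)^{3/4}\,.
\end{equation}
Here $\Cov W$ is the covariance matrix of the $n^2$ entries and $C$ is universal. We shall build $B$ from the analogue, outside the spectrum, of the flow in Lemma \ref{l:flow}.

\begin{proof}[Proof of Theorem \ref{t:edge}]
Suppose that $F_2$ does not have a bounded density. The Fej\'er means of $F_2$ are values of the quadratic forms of its Toeplitz matrices at unit vectors, and they converge weakly to $F_2$. So the norm $\Gamma_k$ of the $k\times k$ Toeplitz matrix increases to infinity. Place a top unit eigenvector of size $k=\lfloor n/2\rfloor$ on the last $k$ coordinates, and apply $A_n$. The first $n-k$ coordinates of the result are i.i.d.\ $N(0,\Gamma_k)$. Hence $\|A_n\|/\sqrt n\to\infty$ in probability.

From now on let $F_2=r\,dx$ with $M<\infty$. By Theorems \ref{t:area} and \ref{t:shape}(a), the largest eigenvalue of $A_n/\sqrt n$ is at least $\lambda_+-o_P(1)$. It therefore suffices to prove that $\limsup E\|A_n\|/\sqrt n\le\lambda_+$.

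Let $T:=((R_2(i-j)))$ act on $\ell^2(\bbz)$, so that $0\le T\le M$. The vectors $\gamma_k:=(Z_{k,j}\one(j\ge k))_{1\le j\le n}$ are independent, with covariance matrices $T_k:=((T_{ij}\one(i\wedge j\ge k)))$. With $e_k$ the coordinate vectors, set
\[
W:=n^{-1/2}\sum_{k=1}^n(e_k\gamma_k^\top+\gamma_ke_k^\top)\,.
\]
This differs from $A_n/\sqrt n$ by a diagonal matrix whose expected norm tends to $0$. We have $\|\Cov W\|\le4M/n$. For real symmetric $B$,
\begin{equation}\label{eq:WBW}
E[WBW]=\frac1n\sum_k\Tr(T_kB)\,e_ke_k^\top+\frac1n\sum_kB_{kk}T_k+\mathcal E+\mathcal E^\top\,,
\end{equation}
where $\mathcal E:=n^{-1}\sum_ke_ke_k^\top BT_k$. Each row of $\mathcal E$ has norm at most $M\|B\|/n$, so $\|\mathcal E\|\le M\|B\|/\sqrt n$. Taking $B=I$ gives $\|EW^2\|\le4M$. The last term of \eqref{eq:BBH} thus tends to $0$.

Fix $0<u_1<1/M$, and let $c:=(\int_0^{u_1}\Phi^2)^{-1/2}$. For $0\le s\le1$, define $u(s)$ by $c^2\int_0^{u(s)}\Phi^2=s$, and put $a:=c\,\Phi(u)$ and $b:=au$. Then $u'=a^{-2}$, and differentiation gives
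\[
a'=\int_0^1\frac{r(x)\,dx}{a-br(x)}\,,\qquad b'=\int_0^1\frac{dx}{a-br(x)}\,.
\]
Moreover, $b(0)=0$, $a(1)^2=\kappa(1/u_1)$ and $a-Mb\ge\delta:=c(1-Mu_1)>0$. Let $b_k:=b(k/n)-b((k-1)/n)>0$ and
\[
Q_n:=\diag(a(k/n))-\sum_kb_kT_k\,.
\]
The $(i,j)$-th entry of $Q_n$ is $a(i/n)\one(i=j)-b((i\wedge j)/n)T_{ij}$. Each $T_k$ is at most $M$ times the projection on the coordinates $k,\dots,n$. It follows that $\delta\le Q_n\le a(1)$. We take $B:=Q_n^{-1}$ and claim that, uniformly in $k$,
\begin{equation}\label{eq:claim}
B_{kk}\le b'(k/n)+o(1)\,,\qquad\frac1n\Tr(T_kB)=a(1)-a(k/n)+o(1)\,.
\end{equation}

It is enough to check this along subsequences with $k=k_n$ and $k_n/n\to s$. Shift the indices so that $k_n$ becomes $0$, and extend $Q_n$ to $\ell^2(\bbz)$ by the identity. Along a further subsequence, the shifted index sets converge to a set $I\ni0$ which is $\bbz$ or a half line. If $0<s<1$, then $I=\bbz$. Let $Q:=a(s)-b(s)T$, and let $Q_I$ be its compression to $\ell^2(I)$, extended by the identity.

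Since $R_2\in\ell^2$, each column of $Q_n$ converges in $\ell^2$ to that of $Q_I$. The $Q_n$ are uniformly bounded above and below. So $Q_n\to Q_I$ and $Q_n^{-1}\to Q_I^{-1}$ strongly. Consequently,
\[
B_{k_nk_n}\to\sup_{y\in\ell^2(I)}\{2y_0-\langle y,Qy\rangle\}\le\langle e_0,Q^{-1}e_0\rangle=b'(s)\,.
\]
Next, $\Tr(T_kB)=\sum_{i\ge k}\langle T_ke_i,Be_i\rangle$, and each term is bounded by $M/\delta$ in absolute value. If $i/n\to s'\in(s,1)$, the same strong convergence, now centered at $i$, shows that the $i$-th term tends to
\[
\langle Te_0,(a(s')-b(s')T)^{-1}e_0\rangle=a'(s')\,.
\]
Bounded convergence gives the second half of \eqref{eq:claim}.

Insert \eqref{eq:claim} in \eqref{eq:WBW}. Since $0\le T_k\le M$ and $nb_k=b'(k/n)+o(1)$ uniformly in $k$, we get
\[
B^{-1}+E[WBW]\le a(1)+o(1)\,.
\]
By \eqref{eq:BBH}, $\limsup E\|W\|\le\sqrt{\kappa(1/u_1)}$. Minimizing over $u_1$ finishes the proof.
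\end{proof}

\section{Special cases and examples}\label{sec:ex}

Let $F_1,F_2$ be probability measures with bounded densities. Then $H_1=(1-s)r_1+sr_2$, and \eqref{eq:moments} gives
\begin{equation}\label{eq:fourth}
\int\lambda^4\mu(d\lambda)=2\int H_1^2=\frac23\int_0^1(r_1^2+r_1r_2+r_2^2)\,dx\,.
\end{equation}
This may be compared with two more familiar models. For the matrix with entries $(Z_{i,j}+Z_{j,i})/\sqrt{2n}$, the limiting fourth moment is $\frac12\int(r_1+r_2)^2$. For the singular values of $((Z_{i,j}/\sqrt n))$, it is $\int(r_1^2+r_2^2)$. The value \eqref{eq:fourth} exceeds the first by $\frac16\int(r_1-r_2)^2$ and falls short of the second by $\frac13\int(r_1-r_2)^2$. So neither model gives $\mu$ when $r_1\ne r_2$. When $r_1=r_2$, which is the case of \citet{CHS}, the sets measured by $\cA$ are triangles.

We now return to the examples of Section \ref{sec:intro}.

\noindent{\bf Example 1.} Theorem \ref{t:area} applies with $r_\ell(x)=(1-\rho_\ell^2)|1-\rho_\ell e^{2\pi\ii x}|^{-2}$. The fourth moment of the LSD is
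\[
\frac23\Bigl(\frac{1+\rho_1^2}{1-\rho_1^2}+\frac{1+\rho_1\rho_2}{1-\rho_1\rho_2}+\frac{1+\rho_2^2}{1-\rho_2^2}\Bigr)\,.
\]

\noindent{\bf Example 2.} Parametrize $0<u<1/M$ by
\[
(1-\rho^2)u=1+\rho^2-\rho^2\varphi-\varphi^{-1}\,,\quad1<\varphi<1/|\rho|\,.
\]
Then $1-ur(x)=\varphi^{-1}|1-\rho\varphi e^{2\pi\ii x}|^2|1-\rho e^{2\pi\ii x}|^{-2}$, so $\Phi(u)=\varphi$. By \eqref{eq:kappa},
\[
\kappa(1/u)=\frac{3(1-\rho^2)\varphi^2}{3(\varphi-1)-\rho^2(\varphi^3-1)}\,.
\]
Minimizing, we find that the largest eigenvalue of $A_n/\sqrt n$ converges in probability to
\[
\lambda_+=\varphi\sqrt{\frac{1-\rho^2}{2\varphi-3+\rho^2}}\,,
\]
where $\varphi$ is the real root of $\rho^2\varphi^3+3\varphi+2\rho^2=6$. For $\rho=0.3,\,0.5,\,0.7$ this gives $2.12,\,2.36,\,2.87$. The values extrapolated from simulations in Table I of \citet{HK} are $2.13,\,2.36,\,2.89$.

\noindent{\bf Example 3.} Here $r(x)=1+\cos2\pi x$. For $\xi=1+(y+y^{-1})/2$ with $0<y<1$,
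\[
N(\xi)=4y^2\,,\qquad g(\xi)=-2y+\frac23y^3\,,\qquad h(\xi)=-\frac{6y}{3-y^2}\,.
\]
Let $Y$ be distributed according to the spectral measure of the $4$-regular tree. For $z=\sqrt3(y+y^{-1})$ we have $E(z-Y)^{-1}=\sqrt3\,y/(3-y^2)$. So $\tau_r$ is the law of $1+Y/\sqrt{12}$. By its symmetry about $1$, $h(0-)=-h(2+)=3$. Although $r$ has a zero, the LSD has a bounded density, with supremum $\sqrt3/\pi$.

\noindent{\bf Example 4.} Now $r$ equals $1/q$ on a set of measure $q$ and vanishes elsewhere, so $\Phi(u)=(1-u/q)^{-q}$. The LSD has mass $(1-2q)_+$ at zero. For $q\ge1/2$ it is absolutely continuous with an unbounded density. For $q\ne1/2$, \eqref{eq:edge} gives $\lambda_+^2=2(2q)^{1/(2q-1)}$. For $q=1/2$,
\[
\kappa(1/u)=\frac{-2}{(1-2u)\log(1-2u)}\,,\qquad\lambda_+^2=2e\,.
\]
By \eqref{eq:MP}, $\kappa(1/u)-1/u$ is the $R$-transform of $\mu^2$. Up to a dilation by $2$, this is the $R$-transform that \citet{DH} found for the squared singular values of a triangular matrix with i.i.d.\ Gaussian entries. Thus for $q=1/2$, the $2m$-th moment of $\mu$ is $(2m)^m/(m+1)!$.

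\section{An extension of Theorems \ref{t:area} and \ref{t:rows}}\label{sec:ext}

The same limits appear in two other models. The second is the Gaussian case of the row by row filling considered by \citet{LS}.

\begin{prop}
(a) Let $Z_{i,j}=\Psi((\epsilon_{i-k,j-l})_{k,l\in\bbz})$ be centered and square integrable, where $\Psi$ is measurable and the $\epsilon_{k,l}$ are i.i.d. If the covariance satisfies Assumptions 1 and 2, then $\mu_n$ converges weakly almost surely to the measure $\mu$ of Theorem \ref{t:area}.\\
(b) Take one centered stationary Gaussian sequence whose spectral measure is non-zero and absolutely continuous, with density $r$. Fill the upper triangle of a symmetric $n\times n$ matrix with its consecutive terms, row by row and from left to right. After division by $\sqrt n$, the ESD converges weakly in probability to the measure $\mu$ of Theorem \ref{t:rows}.
\end{prop}

\begin{proof}
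(a) Theorem 1 of \citet{BMP} applies to such fields. It says that the Stieltjes transform of $\mu_n$, minus the expected Stieltjes transform for the Gaussian field with the same covariance, tends to zero almost surely. Now apply Theorem \ref{t:area}.

(b) By the coupling in the proof of Lemma \ref{l:approx}, and by \eqref{eq:W2}, we may assume that the covariance vanishes beyond some lag $L$. Delete the last $L$ rows and columns. The remaining rows of the upper triangle are independent, so the remaining matrix has the law of $A_{n-L}$. By interlacing, the deletion does not change the LSD.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ajanki et~al.(2019)]{AEK}
O.~Ajanki, L.~Erd\H os, and T.~Kr\"uger.
Stability of the matrix Dyson equation and random matrices with correlations.
\emph{Probab. Theory Related Fields}, 173:293--373, 2019.

\bibitem[Anderson and Zeitouni(2008)]{AZ}
G.~W. Anderson and O.~Zeitouni.
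A law of large numbers for finite-range dependent random matrices.
\emph{Comm. Pure Appl. Math.}, 61:1118--1154, 2008.

\bibitem[Bai and Silverstein(2010)]{BS}
Z.~Bai and J.~W. Silverstein.
\emph{Spectral Analysis of Large Dimensional Random Matrices}.
Springer, second edition, 2010.

\bibitem[Bandeira et~al.(2023)]{BBH}
A.~S. Bandeira, M.~T. Boedihardjo, and R.~van Handel.
Matrix concentration inequalities and free probability.
\emph{Invent. Math.}, 234:419--487, 2023. Numbering as in arXiv:2108.06312.

\bibitem[Banna et~al.(2015)]{BMP}
M.~Banna, F.~Merlev\`ede, and M.~Peligrad.
On the limiting spectral distribution for a large class of symmetric random matrices with correlated entries.
\emph{Stochastic Process. Appl.}, 125:2700--2726, 2015. Numbering as in arXiv:1312.0037.

\bibitem[Boutet de Monvel and Khorunzhy(1999)]{BK}
A.~Boutet de Monvel and A.~Khorunzhy.
On the norm and eigenvalue distribution of large random matrices.
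\emph{Ann. Probab.}, 27:913--944, 1999.

\bibitem[Chakrabarty et~al.(2013)]{CHS}
A.~Chakrabarty, R.~S. Hazra, and D.~Sarkar.
Limiting spectral distribution for Wigner matrices with dependent entries.
arXiv:1304.3394, 2013.

\bibitem[Chakrabarty et~al.(2016)]{CHS2}
A.~Chakrabarty, R.~S. Hazra, and D.~Sarkar.
From random matrices to long range dependence.
\emph{Random Matrices Theory Appl.}, 5:1650008, 2016.

\bibitem[Cifarelli and Regazzini(1990)]{CR}
D.~M. Cifarelli and E.~Regazzini.
Distribution functions of means of a Dirichlet process.
\emph{Ann. Statist.}, 18:429--442, 1990.

\bibitem[Dykema and Haagerup(2004)]{DH}
K.~Dykema and U.~Haagerup.
DT-operators and decomposability of Voiculescu's circular operator.
\emph{Amer. J. Math.}, 126:121--189, 2004.

\bibitem[Hisakado and Kaneko(2026)]{HK}
M.~Hisakado and T.~Kaneko.
Bulk phase transition and edge behavior in temporally correlated random matrices.
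arXiv:2608.23944, version dated August 26, 2026.

\bibitem[Kerov(1998)]{Kerov}
S.~Kerov.
Interlacing measures.
\emph{Amer. Math. Soc. Transl. Ser. 2}, 181:35--83, 1998.

\bibitem[Khorunzhy and Pastur(1994)]{KP}
A.~Khorunzhy and L.~Pastur.
On the eigenvalue distribution of the deformed Wigner ensemble of random matrices.
\emph{Adv. Soviet Math.}, 19:97--127, 1994.

\bibitem[Lehner(1999)]{Lehner}
F.~Lehner.
Computing norms of free operators with matrix coefficients.
\emph{Amer. J. Math.}, 121:453--486, 1999.

\bibitem[L\"owe and Schubert(2015)]{LS}
M.~L\"owe and K.~Schubert.
On the limiting spectral density of random matrices filled with stochastic processes.
arXiv:1512.02498, 2015.

\bibitem[Nakashima and Graczyk(2022)]{NG}
H.~Nakashima and P.~Graczyk.
Wigner and Wishart ensembles for sparse Vinberg models.
\emph{Ann. Inst. Statist. Math.}, 74:399--433, 2022.

\bibitem[Peligrad and Peligrad(2016)]{PP}
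C.~Peligrad and M.~Peligrad.
The limiting spectral distribution in terms of spectral density.
arXiv:1601.04362, 2016.

\bibitem[Schilling et~al.(2012)]{SSV}
R.~L. Schilling, R.~Song, and Z.~Vondra\v cek.
\emph{Bernstein Functions}.
De Gruyter, second edition, 2012.

\bibitem[Silverstein and Choi(1995)]{SC}
J.~W. Silverstein and S.-I. Choi.
Analysis of the limiting spectral distribution of large dimensional random matrices.
\emph{J. Multivariate Anal.}, 54:295--309, 1995.

\bibitem[Simon(2005)]{Simon}
B.~Simon.
\emph{Orthogonal Polynomials on the Unit Circle, Part 1}.
American Mathematical Society, 2005.

\bibitem[Wigner(1958)]{wig58}
E.~P. Wigner.
On the distribution of the roots of certain symmetric matrices.
\emph{Ann. of Math. (2)}, 67:325--327, 1958.

\end{thebibliography}

\end{document}
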